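# A Zero–One Law for Robust Geometric Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust geometric programming constraint bounds the worst case of a sum of $k$ exponentials. Chandrasekaran and Shah expressed it exactly as a conic geometric program (CGP) when the exponents vary independently. We determine which kinds of coupling among the exponents permit small CGP approximations. Consider a class of compact convex uncertainty sets that is closed under affine images, affine sections, and limits. If the class omits even one convex body, then for every fixed $\epsilon>0$ an explicit CGP approximates the constraint safely within a factor $k^\epsilon$. Its size is polynomial in $k$ and in the given conic descriptions of the uncertainty. If the class omits nothing, then it contains boxes, for which even the factor $k^{1-\epsilon}$ can require size $\exp(k^{\Omega(\epsilon)})$. For cones of bounded barrier parameter, with the coefficients also uncertain, we determine the optimal worst-case size: it is $k^{\Theta(1/\epsilon^2)}$ for small fixed $\epsilon$, and $\exp(\Theta(\log^3k))$ for a factor of two. The lower bounds apply to all formulations with semidefinite and exponential cones. They use a recent rank bound of Pelleriti and Pokutta and no complexity assumption.

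## 1 Introduction

The data of a geometric program (GP) are often known only up to an uncertainty set. Robust optimization [BN] then replaces each constraint by

$$V(x):=\max_{c\in\mathcal C,\;u\in\mathcal U}\ \sum_{i=1}^k c_i\exp\big(y_i(x,u)\big)\ \le\ 1. \tag{1}$$

Here $k\ge2$, the sets $\mathcal C\subset\mathbb R^k_+$ and $\mathcal U$ are nonempty, compact and convex, and each $y_i$ is affine in each of its two arguments. We call (1) a *robust constraint*. Reformulating it tractably is one of the four problems for which Chandrasekaran and Shah introduced CGPs [CS, Problem 2].

**Motivation.** The reformulation in [CS] requires every exponent to have its own independent uncertainty set. In practice one uncertain parameter usually affects many terms. Ignoring this coupling is safe, but it can overestimate $V$ by a factor as large as $k$. Exact treatment is co-NP-hard already for polyhedral uncertainty [CG]. We therefore ask which geometric properties of $\mathcal U$ allow a small convex program to improve on the factor $k$.

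**Descriptions and approximations.** A *CGP description* of a set presents it as a projection of the solution set of affine equations, linear matrix inequalities, and constraints that an affine expression lie in a closed convex cone of dimension at most three. The last type includes exponential and power cones. The *size* is the total order of the matrix inequalities plus the number of low-dimensional cones. Linear and second-order constraints count as matrix inequalities. A *$\rho$-approximation* of (1) is a CGP description of a set $\mathcal S$ with

$$\{x: V(x)\le1/\rho\}\ \subseteq\ \mathcal S\ \subseteq\ \{x:V(x)\le1\}.$$

**Minor-closed classes.** A *minor* of a compact convex set is an affine image of a nonempty intersection of that set with an affine subspace. A class of nonempty compact convex sets, of arbitrary finite dimensions, is *minor-closed* if it is closed under minors and Hausdorff limits. It is *proper* if it omits at least one such set. Ellipsoids, including degenerate ones, form a proper class. For fixed $r$ and $1<p<\infty$, the intersections and Minkowski sums of $r$ affine images of $\ell_p$ balls also lie in a proper class (Section 3.3).

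**Main results.** Our first theorem shows that the infimum of the exponents $\epsilon$ for which polynomial size achieves the factor $k^\epsilon$ is always zero or one.

**Theorem 1.** *Let $\mathfrak U$ be a minor-closed class.*

*(a) If $\mathfrak U$ is proper, there are constants $C,\theta$, depending only on $\mathfrak U$, with the following property. Suppose $\mathcal U\in\mathfrak U$, and $\mathcal U$ and $\mathcal C$ have CGP descriptions of size at most $\sigma$, where $\sigma\ge1$. Then for $1/k\le\delta\le\log k$, the constraint (1) has an $e^\delta$-approximation of size at most*
$$\sigma\,k^{C(\log k/\delta)^{\theta}}.$$

*(b) Otherwise $\mathfrak U$ contains all boxes. For every $0<\epsilon<1$ and infinitely many $k$, there is a robust constraint with fixed coefficients, and with $\mathcal U$ a box of dimension at most $k$, whose $k^{1-\epsilon}$-approximations all have size at least $\exp(k^{\epsilon/15})$.*

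The constants in (a) do not depend on the dimension or diameter of $\mathcal U$, on the magnitude of $x$, or on the shape of $\mathcal C$. Our second theorem finds the best $\theta$ for the standard conic models.

**Theorem 2.** *(a) Suppose $\mathcal U$ is an affine image of a bounded affine slice of a proper cone that has a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$. Then the conclusion of Theorem 1(a) holds with $\theta=2$ and with $C$ depending only on $\vartheta$.*

*(b) There is an absolute constant $c>0$ with the following property. For all large $k$ and all $1\le\delta\le c\log k$, there is a robust constraint whose $e^\delta$-approximations all have size at least $k^{c(\log k/\delta)^2}$. In it $\mathcal U$ is an ellipsoid and $\mathcal C$ is a polytope, both with descriptions of size $O(k)$.*

By Dvoretzky's theorem for general convex bodies [LM], a minor-closed class of unbounded dimension contains all ellipsoids. Thus *every* proper class of unbounded dimension has the same threshold: with uncertain coefficients, polynomial size achieves each factor $k^\epsilon$, but no factor $k^{o(1)}$. The table gives the worst-case sizes for $\sigma=k^{O(1)}$, small fixed $\epsilon$, and large $k$.

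| Uncertainty sets $\mathcal U$ | Factor $k^\epsilon$ | Factor $2$ |
|---|---|---|
| Barrier parameter at most a fixed $\vartheta\ge2$ | $k^{\Theta(1/\epsilon^2)}$ | $\exp(\Theta(\log^3k))$ |
| Any proper class of unbounded dimension | $k^{(1/\epsilon)^{\Theta(1)}}$ | superpolynomial, at most $\exp(\log^{O(1)}k)$ |
| All sets | at least $\exp(k^{\Omega(1)})$, infinitely often | at least $\exp(k^{\Omega(1)})$, infinitely often |

**Paper outline.** Section 2 reviews earlier work, defines a hierarchy of CGPs, and proves that it converges under a sampling hypothesis. Section 3 verifies this hypothesis for conic models and for all proper classes. Section 4 proves the lower bounds, and Section 5 lists open questions.

**Notational convention.** Logarithms are natural, and $[k]=\{1,\dots,k\}$. The $\xi_j$ are independent uniform signs. An affine function $g$ on $\mathcal U$ is *positive* if it is strictly positive throughout $\mathcal U$. It then defines a norm on the affine functions on $\mathcal U$:
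$$\|a\|_g=\max_{u\in\mathcal U}|a(u)|/g(u).$$
Hamming distance is $d_H$. We identify a bit $b$ with the sign $(-1)^b$ when convenient.

## 2 A Hierarchy of CGPs: Definition, Duality, and Convergence

### 2.1 Definition

**Problem 1.** *Given CGP descriptions of $\mathcal C$ and $\mathcal U$, find a small and accurate approximation of (1).*

Hsiung, Kim and Boyd [HKB] raised the tractability of coupled robust GPs and proposed piecewise-linear approximations. These grow rapidly with $k$, unless one accepts further conservatism by splitting the sum into two-term pieces. Saab, Burnell and Hoburg [SBH] decouple single terms or pairs of terms. Bertsimas, den Hertog, Pauphilet and Zhen [BHPZ] give a general framework for safe approximations. The closest dimension-free guarantees that we know in the literature are quasi-polynomial algorithms for maximizing a fixed Euclidean kernel density estimate [LLM, LMW]. These works do not classify uncertainty sets or determine the optimal size of a formulation.

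**Solution.** We raise the sum in (1) to the $m$th power and decouple the terms afterwards. The products of coefficients are relaxed in the manner of Sherali and Adams [SA].

**Definition 1.** Consider numbers $\pi_I$, indexed by the words $I$ of length at most $m$ over $[k]$, such that
$$\pi_\emptyset=1,\qquad(\pi_{I1},\dots,\pi_{Ik})\in\pi_I\,\mathcal C\quad\text{for }|I|<m.$$
Let $\mathcal C_m$ consist of the resulting arrays $(\pi_I)_{I\in[k]^m}$ that are invariant under permutations of the $m$ positions. Define
$$V_m(x)^m=\max_{\pi\in\mathcal C_m}\ \sum_{I=(i_1,\dots,i_m)}\pi_I\ \max_{u\in\mathcal U}\exp\Big(\sum_{t=1}^m y_{i_t}(x,u)\Big).$$

The set $\mathcal C_m$ contains $c^{\otimes m}$ for every $c\in\mathcal C$. Writing $\bar c_i=\max_{\mathcal C}c_i$, we also have $\pi_I\le\prod_t\bar c_{i_t}$ and $\bar c_ie^{y_i(x,u)}\le V(x)$. Hence
$$V\le V_m\le kV. \tag{2}$$

**Example.** Let $\mathcal U$ be the Euclidean unit ball in $\mathbb R^k$, with $c_i=1$ and $y_i=u_i\log k$. At most $\log^2k$ exponents exceed one, so $V\le(e+\log^2k)k$. Each word contributes at least $k^{\sqrt m}$, so $V_m\ge k^{1+1/\sqrt m}$. We will see that this behavior is essentially the worst possible for a ball.

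### 2.2 Duality and Size

We use conic duality after facial reduction [BW], which needs no strict feasibility assumption.

**Lemma 3.** *Let $\mathcal S\neq\emptyset$ be the projection onto $x$ of $\{(x,z)\in E:\Lambda(x,z)\in\mathcal K\}$, where $E$ is an affine space, $\Lambda$ is affine, and $\mathcal K$ is a closed convex cone. Let $\mathcal F$ be the smallest face of $\mathcal K$ containing all feasible values of $\Lambda$. An affine function $\ell$ is nonnegative on $\mathcal S$ if and only if*
$$\ell(x)=c_0+\langle w,\Lambda(x,z)\rangle\quad\text{for all }(x,z)\in E\text{ with }\Lambda(x,z)\in\operatorname{span}\mathcal F,$$
*for some $c_0\ge0$ and some $w$ in the dual of $\mathcal F$ within its span.*

Faces of products are products of faces, and faces of semidefinite cones are semidefinite cones. So if $\mathcal S$ has a description of size $\sigma$, then the affine functions nonnegative on $\mathcal S$ have a description of size at most $\sigma+1$.

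**Proposition 4.** *If $\mathcal C$ and $\mathcal U$ have descriptions of size at most $\sigma$, where $\sigma\ge1$, then $\{x:V_m(x)\le1\}$ has one of size $O(\sigma k^m)$.*

*Proof.* As $\mathcal C$ is bounded, homogenizing its description describes $\{(c,\lambda):\lambda\ge0,\ c\in\lambda\mathcal C\}$. Thus $\mathcal C_m$ has a description of size $O(\sigma k^m)$. The inequality $V_m(x)\le1$ holds exactly when there are $p_I,z_I$ with
$$\sum_t y_{i_t}(x,u)\le p_I\ \ \forall u\in\mathcal U,\qquad e^{p_I}\le z_I,\qquad\sum_I\pi_Iz_I\le1\ \ \forall\pi\in\mathcal C_m.$$
Lemma 3 removes the universal quantifiers, as in [CS, Proposition 3]. ∎

### 2.3 Convergence

**Definition 2.** Let $T\ge1$ and $0<\alpha\le1/2$. The set $\mathcal U$ has the *$(T,\alpha)$-sampling property* if, for every nonempty finite set $S$ of positive affine functions on $\mathcal U$, there is $g\in\operatorname{conv}S$ such that
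$$\mathbb E\Big\|\sum_{j=1}^t\xi_jf_j\Big\|_g\le T\,t^{1-\alpha}$$
for all $t\ge1$ and all $f_1,\dots,f_t\in S$, with repetitions allowed.

Taking $t=1$ gives $f\le Tg$ for all $f\in S$. The next lemma explains the name.

**Lemma 5.** *Let $S,g$ be as above. Let $\hat f$ be the mean of $t$ independent draws from a distribution on $S$, or of $t$ draws without replacement from a list of elements of $S$. Then $\mathbb E\|\hat f-\mathbb E\hat f\|_g\le2Tt^{-\alpha}$.*

*Proof.* For independent draws, subtract an independent copy, apply Jensen's inequality, and insert random signs.

For draws without replacement we use Hoeffding's comparison [Ho]. Draw $t$ positions with replacement, and enlarge the set of positions drawn, uniformly at random, to a set $R$ of size $t$. Then $R$ is uniform, and given $R$ each of its positions has expected multiplicity one. Conditional Jensen reduces the claim to the first case. ∎

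**Theorem 6.** *If $\mathcal U$ has the $(T,\alpha)$-sampling property, then for all $\mathcal C$, $x$ and $m$,*
$$V_m(x)\le V(x)\exp\big(42\,T\,m^{-\alpha}\log(ekm)\big).$$

For fixed coefficients, $V_m^m$ is a sum of maximized likelihoods of the kind introduced by Shtarkov [Sh]. Such sums are bounded by exhibiting a sequential predictor [CL, Chapter 9]. The difficulty here is that the losses are unbounded. We handle it by restricting the predictor to a suitable cap of $\mathcal U$.

*Proof.* Fix $x$. Delete the indices with $\bar c_i=0$; if none remain there is nothing to prove. Rescale the coefficients and shift the exponents so that every $\bar c_i=1$ and $V=1$. The functions $s_i=-y_i(x,\cdot)$ are then nonnegative on $\mathcal U$. Put
$$B=\log(ekm),\qquad r=\lceil(4T)^{1/\alpha}\rceil,\qquad L(I)=\min_{u\in\mathcal U}\sum_ts_{i_t}(u).$$
By (2) we may assume $4Tm^{-\alpha}\le1$.

*Step 1: a family of predictors.* For $J=(j_1,\dots,j_r)\in[k]^r$ let
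$$\mathcal U_J=\Big\{u\in\mathcal U:\ \frac1r\sum_{l=1}^r\big(1+s_{j_l}(u)\big)\le B\Big\},$$
with $\mathcal U_J=\mathcal U$ if this set is empty. For $\Gamma\subseteq[m]$ define $Q_{J,\Gamma}(I)=\prod_tq_t(i_t)$ as follows.

- If $t\in\Gamma$, then $q_t(i)=1/k$.
- Otherwise $q_t(i)=e^{-s_i(u_t)}$, where $u_t$ minimizes $\sum_{t'<t,\ t'\notin\Gamma}s_{i_{t'}}$ over $\mathcal U_J$. For each $J$ we fix one minimizer for each affine function.

Each $q_t$ depends only on the earlier letters of $I$, and $\langle c,q_t\rangle\le1$ for all $c\in\mathcal C$. Summing out the letters from last to first gives $\sum_I\pi_IQ_{J,\Gamma}(I)\le1$ for every $\pi\in\mathcal C_m$. Therefore $W=\sum_{J,\Gamma}m^{-|\Gamma|}Q_{J,\Gamma}$ satisfies
$$\sum_I\pi_IW(I)\le k^r(1+1/m)^m\le e\,k^r. \tag{3}$$

We claim that for each word $I$, a uniformly random rearrangement $I'$ of $I$ satisfies
$$\mathbb E[-\log W(I')]\le L(I)+34\,TB\,m^{1-\alpha}. \tag{4}$$

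*Step 2: choosing the cap.* Let $u^*$ attain $L(I)$. Call a letter $i$ *heavy* if $s_i(u^*)>\log(km)$, and *light* otherwise. Take $\Gamma$ to be the set of heavy positions of $I'$. Each such position contributes $\log(km)\le s_i(u^*)$ to $-\log(m^{-|\Gamma|}Q_{J,\Gamma}(I'))$. This proves (4) if all letters of $I$ are heavy.

Otherwise, apply Definition 2 to the functions $1+s_i$ for the light letters of $I$, obtaining $g$. View $g$ as the mean of a distribution on these functions. By Lemma 5, some mean $\hat g$ of $r$ of them has $\|\hat g-g\|_g\le2Tr^{-\alpha}\le1/2$. (This is Maurey's sampling argument [P2].) Let $J$ list their letters. Then
$$u^*\in\mathcal U_J,\qquad g\le2\hat g\le2B\ \text{ on }\mathcal U_J. \tag{5}$$

*Step 3: the light positions.* Let $f_1,\dots,f_n$ be the functions $1+s_i$ at the light positions of $I'$, in order. Let $v_t$ be the point that the predictor uses after seeing $t$ of them. It remains to bound the expectation of
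$$\sum_{t=0}^{n-1}\big(f_{t+1}(v_t)-f_{t+1}(u^*)\big).$$
The term $t=0$ is at most $2TB$ by (5).

For $t\ge1$, let $a_t$ be the mean of $f_1,\dots,f_t$, and let $b_t$ be the mean of $f_{t+1},\dots,f_n$. Given $f_1,\dots,f_t$, the term has expectation $b_t(v_t)-b_t(u^*)$. Since $a_t(v_t)\le a_t(u^*)$, this is at most
$$(b_t-a_t)(v_t)-(b_t-a_t)(u^*)\le4B\|b_t-a_t\|_g.$$
By Lemma 5, its expectation is at most $8TB\big(t^{-\alpha}+(n-t)^{-\alpha}\big)$. The sum over $1\le t<n$ is at most $32TB\,m^{1-\alpha}$. This proves (4).

*Step 4: summation.* By (4) and Jensen's inequality,
$$e^{-L(I)}\le\exp(34TBm^{1-\alpha})\,\mathbb E\,W(I').$$
Multiply by $\pi_I$ and sum. The symmetry of $\pi$ and (3) give
$$\log V_m\le34TBm^{-\alpha}+rB/m.$$
Finally, $r/m\le2(4Tm^{-\alpha})^{1/\alpha}\le8Tm^{-\alpha}$. ∎

For $1/k\le\delta\le\log k$, take $m=\lceil C_0(\log k/\delta)^{1/\alpha}\rceil$. Then $\log(ekm)\le\log(2eC_0)+(1+2/\alpha)\log k$, so $V_m\le e^\delta V$ once $C_0$ is large in terms of $T$ and $\alpha$. By Proposition 4, **the sampling property implies the conclusion of Theorem 1(a) with $\theta=1/\alpha$.**

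## 3 The Geometry of Tractable Uncertainty Sets

We first record that positive functions extend from minors.

**Lemma 7.** *Let $\mathcal U=\Pi(\mathcal V\cap E)$ be a minor of $\mathcal V$. For every positive affine $s$ on $\mathcal U$, some positive affine function on $\mathcal V$ agrees with $s\circ\Pi$ on $\mathcal V\cap E$. Consequently, the $(T,\alpha)$-sampling property passes to minors.*

*Proof.* Let $s_0$ be any affine extension of $s\circ\Pi$, and let $l$ range over the affine functions vanishing on $E$. As $\mathcal V$ is compact, the minimax theorem gives
$$\sup_l\min_{\mathcal V}(s_0+l)=\min_{\mathcal V\cap E}s_0>0.$$
For the last claim, extend the members of $S$, apply Definition 2 on $\mathcal V$, and restrict. ∎

### 3.1 Sets with Self-Concordant Barriers

**Proposition 8.** *A set $\mathcal U$ as in Theorem 2(a) has the $(\vartheta,1/2)$-sampling property.*

*Proof.* Let $\mathcal K$ be the cone. The direction space of a bounded slice meets $\mathcal K$ only at zero, so some element of $\operatorname{int}\mathcal K^*$ vanishes on it. Hence the slice is $\{0\}$ or lies in a compact base of $\mathcal K$. By Lemma 7 we may assume that $\mathcal U$ is such a base. Its positive affine functions are the elements of $\operatorname{int}\mathcal K^*$.

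Let $F$ be the conjugate barrier on $\mathcal K^*$, and put $|a|_g=\langle a,\nabla^2F(g)a\rangle^{1/2}$. We use three standard facts [NN, Chapter 2]:

- $\langle-\nabla F(g),g\rangle=\vartheta$;
- $|f|_g\le\langle-\nabla F(g),f\rangle$ for $f\in\mathcal K^*$;
- $g\pm a\in\mathcal K^*$ whenever $|a|_g\le1$, so that $\|a\|_g\le|a|_g$.

As in optimal design [KW], let $g$ minimize $F$ over $\operatorname{conv}S$. First-order optimality and the first two facts give $|f|_g\le\vartheta$ for $f\in S$. Since $|\cdot|_g$ is Euclidean, the third fact gives $\mathbb E\|\sum_{j\le t}\xi_jf_j\|_g\le\vartheta\sqrt t$. ∎

This proves Theorem 2(a). It covers intersections and sums of $r$ ellipsoids, with $\vartheta=2r$, and bounded slices of the $r\times r$ semidefinite cone, with $\vartheta=r$.

### 3.2 Excluding One Minor

**Definition 3.** For $d\ge2$ and $0<\eta\le1$, a *$(d,\eta)$-identity* in $\mathcal U$ consists of points $u_1,\dots,u_d\in\mathcal U$ and affine functions $s_1,\dots,s_d\ge0$ on $\mathcal U$ with
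$$s_i(u_j)<\eta\,s_j(u_j)\quad\text{for all }i\ne j.$$

**Lemma 9.** *The sets with no $(d,\eta)$-identity form a proper minor-closed class. Every proper minor-closed class is contained in one of these.*

*Proof.* The inequalities are strict, so we may add a small positive constant to each $s_i$. An identity then survives small Hausdorff perturbations, and by Lemma 7 it lifts from a minor. A simplex with $d$ vertices has an identity. This proves the first statement.

Polytopes are images of simplices and are dense among compact convex sets. A proper class therefore omits the standard simplex $\Delta\subset\mathbb R^d$ for some $d$. Suppose that its members have $(d+1,\eta)$-identities for arbitrarily small $\eta<1/d$.

Index such an identity by $0,\dots,d$, with $s_0(u_0)$ the smallest diagonal value. Put $\Phi=(s_1,\dots,s_d)/s_0(u_0)$. The coordinate sum of $\Phi(u_0)$ is less than one, and that of $\Phi(u_j)$ is at least one for $j\ge1$. The segment between them therefore meets $\Delta$. At the meeting point, every coordinate other than the $j$th is at most $2\eta$.

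Thus the sets $\Phi(\mathcal U)\cap\{z:\sum z_i=1\}$, which belong to the class and lie in $\Delta$, converge to $\Delta$ as $\eta\to0$. This is a contradiction. ∎

**Theorem 10.** *For every $d$ and $\eta$ there are $T$ and $\alpha$ such that every set with no $(d,\eta)$-identity has the $(T,\alpha)$-sampling property.*

Step 1 combines a leave-one-out argument in the style of Clarkson [Cl] with a minimax argument as in [MY]. Step 3 is Pisier's proof that B-convex spaces have nontrivial type [P1].

*Proof. Step 1: a dominating function.* Let $S$ be a finite set of positive affine functions. Say that a tuple $(f_i)$ *dominates* $f$ if $f\le\eta^{-1}\sum_if_i$ on $\mathcal U$.

In any tuple of $2d$ members of $S$, fewer than $d$ entries fail to be dominated by the remaining entries. Otherwise the points witnessing the failures would form an identity. By exchangeability, for any distribution on $S$, a sample of size $2d-1$ dominates a fresh draw with probability at least $1/2$.

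The minimax theorem now gives a distribution on $S^{2d-1}$ that dominates each fixed $f\in S$ with probability at least $1/2$. Let $g\in\operatorname{conv}S$ be the expected mean of this tuple. Taking expectations gives
$$\|f\|_g\le4d/\eta\quad\text{for all }f\in S. \tag{6}$$

*Step 2: some cancellation.* For any positive $g$ and any $a_1,\dots,a_{2d}$ with $\|a_j\|_g\le1$, we claim that
$$\min_{\pm}\|\pm a_1\pm\dots\pm a_{2d}\|_g\le2d-\eta. \tag{7}$$
If not, then for each $j$ there are a point $u_j$ and a sign $\tau_j$ with
$$\tau_j\Big(a_j-\sum_{i\ne j}a_i\Big)(u_j)>(2d-\eta)\,g(u_j).$$
Each of the $2d$ signed summands then exceeds $(1-\eta)g(u_j)$. Choose $d$ indices with a common sign $\tau$, and put $s_j=g+\tau a_j\ge0$. For distinct chosen indices, $s_j(u_j)>g(u_j)$ and $s_i(u_j)<\eta g(u_j)$. This is an identity, a contradiction.

*Step 3: amplification.* Let $\nu_n\le1$ be the least constant such that
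$$\mathbb E\Big\|\sum_{j\le n}\xi_ja_j\Big\|^2\le\nu_n\,n\sum_{j\le n}\|a_j\|^2$$
in every normed space satisfying (7). Grouping the terms and giving each group a fresh sign shows that $\nu_{nn'}\le\nu_n\nu_{n'}$.

Moreover $\nu_{2d}<1$. Otherwise there would be a sequence of tuples with $\sum\|a_j\|^2=2d$ and $\mathbb E\|\sum\xi_ja_j\|^2\to(2d)^2$. Since $\|\sum\pm a_j\|\le\sum\|a_j\|\le2d$, all signed sums would have norm tending to $2d$, and every $\|a_j\|$ would tend to one. After normalization this contradicts (7).

Choose $\alpha\in(0,1/2]$ with $\nu_{2d}\le(2d)^{-2\alpha}$. Pad $t$ vectors with zeros up to the next power of $2d$. This gives
$$\mathbb E\Big\|\sum_{j\le t}\xi_ja_j\Big\|_g^2\le2d\,t^{2-2\alpha}\max_j\|a_j\|_g^2.$$
By (6) we may take $T=4d\sqrt{2d}/\eta$. ∎

Lemma 9 and Theorem 10 complete the proof of Theorem 1(a).

### 3.3 Examples

**Balls of $\ell_p$ norms.** Fix $1<p<\infty$ with conjugate exponent $p'$. Write $a^{[r]}=\operatorname{sign}(a)|a|^r$, entrywise. Up to positive scaling, the nonzero nonnegative affine functions on the $\ell_p$ ball are, for $\|z\|_p\le1$,
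$$1-\langle u,z^{[p-1]}\rangle=\frac{1-\|u\|_p^p}{p}+\frac{1-\|z\|_p^p}{p'}+\sum_iD(u_i,z_i),$$
where $D(a,b)=|a|^p/p+|b|^p/p'-a\,b^{[p-1]}$.

The ratio $D(a,b)/(a^{[p/2]}-b^{[p/2]})^2$ is homogeneous of degree zero. It extends to a positive continuous function on the unit circle, with value $2(p-1)/p^2$ where $a=b$. Hence the displayed quantity agrees with $1-\langle u^{[p/2]},z^{[p/2]}\rangle$ up to factors depending only on $p$.

The Mazur map $u\mapsto u^{[p/2]}$ thus turns a $(d,\eta)$-identity in an $\ell_p$ ball into a $(d,C_p\eta)$-identity in a Euclidean ball. Ellipsoids form a proper class, so by Lemma 9 the $\ell_p$ balls of all dimensions lie in one.

**Products, intersections, and sums.** A nonnegative affine function on $\mathcal U_1\times\mathcal U_2$ is a sum of nonnegative affine functions on the factors. In a $(2d,\eta/2)$-identity, one factor supplies at least half of the diagonal value for at least $d$ indices. That factor has a $(d,\eta)$-identity. Hence products of boundedly many sets from proper classes lie in a proper class. The same holds for intersections and Minkowski sums, which are minors of products.

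## 4 Lower Bounds

### 4.1 From Descriptions to Matrix Rank

The *psd rank* of a nonnegative matrix $X$ is the least order of positive semidefinite matrices $P_a,Q_b$ with $X_{ab}=\operatorname{tr}(P_aQ_b)$. A finite family of binary strings is *$t$-wise uniform* if any set of at most $t$ coordinates of a random member is uniformly distributed. We use the following result of Pelleriti and Pokutta.

**Theorem 11** [PP, Examples 1.1–1.2 and Corollary 3.6]. *There are absolute constants $c_1,c_2>0$ with the following property. Let $(z_a)$ and $(z'_b)$ be $2d$-wise uniform families of strings of length $n$, with $d\ge1$. Suppose $0<\eta\le1$ and the matrix*
$$X_{ab}=d_H(z_a,z'_b)/n-\eta \tag{8}$$
*is entrywise nonnegative. Then $\eta\exp(c_1d\eta^{3/2})\le c_2(\operatorname{rank}_{\rm psd}X)^2$.*

The next lemma transfers this bound to CGPs. It begins with the factorization argument of [GPT].

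**Lemma 12.** *Let $\mathcal S$ have a CGP description of size at most $\sigma$, where $\sigma\ge1$ is an integer. Suppose points $x_a\in\mathcal S$ and affine functions $\ell_b\ge0$ on $\mathcal S$ satisfy $\ell_b(x_a)=X_{ab}$, with $X$ as in Theorem 11. Then $\sigma\ge c_3\,\eta\exp(c_3d\eta^{3/2})$ for an absolute constant $c_3>0$.*

*Proof.* By Lemma 3, $X=X_0+X_1+\dots+X_\sigma$, where $X_0$ has psd rank at most $\sigma+1$ and the other summands are nonnegative matrices of rank at most three. All entries lie in $[0,1]$.

Fix $i\ge1$. Among the columns of $X_i$, choose a basis of the column space with maximum volume. By Cramer's rule,
$$(X_i)_{ab}=\langle p_a,q_b\rangle,\qquad p_a\in[0,1]^3,\quad q_b\in[-1,1]^3.$$
Put $\mu=\eta/(2\sigma)$ and take a grid of spacing $\mu/3$. Each $p_a$ is a convex combination of the corners $p$ of its cell. These corners satisfy $\langle p,q_b\rangle+\mu\ge0$ for every $b$. So adding $\mu$ to all entries of $X_i$ gives a sum of at most $(3/\mu+2)^3\le(8\sigma/\eta)^3$ nonnegative rank-one matrices.

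It follows that the matrix (8) with shift $\eta/2$ has psd rank at most $514\,\sigma^4/\eta^3$. Apply Theorem 11 to that matrix. ∎

Our strings come from random sparse linear systems, a standard source of hard instances [Sc, Tu]. Split $rn$ binary variables $\chi$ into $r$ groups of size $n$. A *scope* selects one variable from each group.

**Lemma 13.** *Let $H$ be a binary matrix with $r$ columns, such that every nonempty sum of its rows has weight at least $D\ge2$. Suppose $t\le n$ and*
$$\frac{eM2^r}{n}\Big(\frac tn\Big)^{D/2-1}\le\frac12.$$
*Then there are scopes $S_1,\dots,S_M$ such that the image of $A:\chi\mapsto(H\chi_{S_1},\dots,H\chi_{S_M})$, and each of its cosets, is $t$-wise uniform.*

*Proof.* It suffices that no nonempty set of at most $t$ rows of $A$ sums to zero. Choose the scopes independently at random. A vanishing sum involving exactly $j$ scopes uses at least $Dj$ of their $rj$ entries, and it uses each variable an even number of times. So at least $Dj/2$ entries of these scopes repeat an earlier one. Each entry does so with conditional probability at most $j/n$. The total probability is at most
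$$\sum_{j=1}^t\binom Mj2^{rj}(j/n)^{Dj/2}\le\sum_{j=1}^t2^{-j}<1.\qquad∎$$

### 4.2 Boxes

*Proof of Theorem 1(b).* Let $a=\lceil4/\epsilon\rceil$ and $D=8a+2$. For a large multiple $r$ of $a$, put $n=2^{r/a}$ and $M=2^r$.

Take a maximal linear subspace of $\mathbb F_2^r$ with minimum nonzero weight at least $D$, and let $l$ be its codimension. By maximality each coset contains a word of weight less than $D$, so $2^l\le r^D$. After permuting coordinates, the subspace is the row space of a matrix $H=[\,I\mid H'\,]$ with $r-l$ rows. Lemma 13 applies with $t=\lfloor\sqrt n\rfloor$ and gives a map $A$.

Consider a random right-hand side $b=(b_1,\dots,b_M)$. A fixed $\chi$ satisfies each block equation $H\chi_{S_j}=b_j$ independently with probability $2^{l-r}$. It satisfies at least $rn$ of them with probability at most $(e2^l/(rn))^{rn}<2^{-rn}$. Fix a $b$ for which no $\chi$ does so. The same then holds for every $z\in b+\operatorname{im}A$.

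*The constraint.* Index the terms by $(j,w)\in[M]\times\ker H$, so that $k=2^{r+l}$, and write $K=\log k$. Let $\mathcal U=[-1,1]^{rn}$, and let all coefficients equal one. Let $x$ list the coefficients of the $k$ affine functions $y_{j,w}(x,\cdot)$. Let $\mathcal S$ be given by a $k^{1-\epsilon}$-approximation.

*The points.* For $z\in b+\operatorname{im}A$, define $x^z$ by requiring, at each vertex $u^\chi=(-1)^\chi$, that
$$y_{j,w}(x^z,u^\chi)=-K\,d_H\big(\chi_{S_j},\,(z_j,0)+w\big)-(1-\epsilon/2)K.$$
The right side is affine in $u^\chi$. The maximum in (1) is attained at a vertex. There, each satisfied block equation gives exactly one term of distance zero, and every other term has distance at least one. For large $r$, therefore,
$$V(x^z)\le(rn+1)\,k^{-1+\epsilon/2}\le k^{-1+\epsilon},$$
and so $x^z\in\mathcal S$.

*The functions.* Given $\chi$, write $\chi_{S_j}=(H\chi_{S_j},0)+w_j$ with $w_j\in\ker H$. By the arithmetic–geometric mean inequality,
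$$\ell_\chi(x):=-\log M-\frac1M\sum_jy_{j,w_j}(x,u^\chi)\ \ge\ -\log V(x).$$
Thus $\ell_\chi\ge0$ on $\mathcal S$. Direct substitution gives
$$\frac{\ell_\chi(x^z)}{K(r-l)}=\frac{d_H(z,A\chi)}{M(r-l)}-\eta,\qquad\eta=\frac{\log M-(1-\epsilon/2)K}{K(r-l)}.$$
Since $l=O(\log r)$, we have $\epsilon/(4r)\le\eta\le1$ for large $r$. Lemma 12 with $d=\lfloor t/2\rfloor$ gives size at least $\exp(k^{1/(2a)-o(1)})$. As $a\le5/\epsilon$, this exceeds $\exp(k^{\epsilon/15})$. ∎

### 4.3 Ellipsoids

Call a function $F(v)=\max_{c\in\mathcal C}\sum_{i\le k}c_ie^{\langle a_i,v\rangle}$ a *$k$-term model* if $\mathcal C\subset\mathbb R_+^k$ is a polytope with a description of size $O(k)$. We first show that a model whose logarithm is close to a multiple of the $\ell_1$ norm on $\mathbb R^N$ yields a lower bound $e^{\Omega(N)}$. We then construct such a model with few terms.

**Lemma 14.** *There are absolute constants $\gamma,c_4>0$ with the following property. Let $N$ be a large multiple of $160$, let $q\ge2$ and $\lambda>0$, and let $F$ be a $k$-term model on $\mathbb R^N$ such that*

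*(i) $\log F(v)\ge\lambda\|v\|_1$ for all $v$;*

*(ii) $\log F(v)\le\lambda\|v\|_1+\gamma\lambda N/4$ whenever $\|v\|_2^2\le N$ and $\|v\|_q^q\le2^qN$.*

*Then there is a robust constraint, with the coefficient set of $F$ and with $\mathcal U$ a linear image of an $\ell_q$ ball of dimension at most $N$, whose $e^{\gamma\lambda N/4}$-approximations all have size at least $e^{c_4N}$.*

*Proof.* Put $n=N/160$ and $M=20n=N/8$. Apply Lemma 13 with $H=(1,1,1)$, $D=3$ and $t=\lfloor10^{-6}n\rfloor$. Since $2^{3n}e^{-M/8}<1$, Hoeffding's inequality gives a string $b$ at distance at least $M/4$ from $\operatorname{im}A$. The same holds for every $z\in b+\operatorname{im}A$.

Let $R$ be one half of the $4\times4$ Sylvester–Hadamard matrix, so that $R$ is orthogonal. For $\omega\in\{\pm1\}^4$, the vector $R\omega$ is a sign vector exactly when $\omega_1\omega_2\omega_3\omega_4=-1$. For real $\omega$, Cauchy–Schwarz gives $\|(\omega,R\omega)\|_1^2\le16\|\omega\|_2^2$. By its equality case and compactness, there is $\gamma_0\in(0,1)$ such that
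$$\omega_1\omega_2\omega_3\omega_4\ge0\quad\Longrightarrow\quad\|(\omega,R\omega)\|_1^2\le16(1-\gamma_0)\|\omega\|_2^2. \tag{9}$$
Define $\gamma$ by $(1-\gamma)^2=1-\gamma_0/4$.

*The constraint.* Discard the variables that occur in no scope, and let
$$\mathcal U=\Big\{u:\sum_j\|u_{S_j}\|_q^q\le3M\Big\}.$$
This weighted $\ell_q$ ball contains all sign vectors. For $x\in\mathbb R^M$ put
$$\omega_j=(u_{S_j},-x_j)\in\mathbb R^4,\qquad v(x,u)=(\omega_j,R\omega_j)_{j\le M}\in\mathbb R^N.$$
The robust constraint is $V(x_0,x)=\max_{u\in\mathcal U}e^{x_0}F(v(x,u))\le1$. Let $\mathcal S$ be given by an $e^{\gamma\lambda N/4}$-approximation.

*The points.* Take $z\in b+\operatorname{im}A$, viewed as a sign vector, and let $u\in\mathcal U$ and $v=v(z,u)$. The power mean inequality gives $\sum_j\|\omega_j\|_2^2\le4M$, so $\|v\|_2^2\le N$. Also $\|R\omega\|_q\le2\|\omega\|_q$, so $\|v\|_q^q\le2^qN$.

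The signs of $u$ violate at least $M/4$ of the equations with right-hand side $z$, and (9) applies to the corresponding blocks. Cauchy–Schwarz over the blocks gives
$$\|v\|_1^2\le16M(1-\gamma_0/4)\cdot4M=(1-\gamma)^2N^2.$$
Set $x_0^*=-(1-\gamma/2)\lambda N$. By (ii), $\log V(x_0^*,z)\le-\gamma\lambda N/4$, so $(x_0^*,z)\in\mathcal S$.

*The functions.* For an assignment $\chi$ with sign vector $u^\chi$, the vector $v^\chi=v(A\chi,u^\chi)$ has entries $\pm1$. By (i),
$$\ell_\chi(x_0,x):=-x_0-\lambda\langle v^\chi,v(x,u^\chi)\rangle\ \ge\ -\log V(x_0,x),$$
so $\ell_\chi\ge0$ on $\mathcal S$. Since $\langle v^\chi,v(z,u^\chi)\rangle=N-4d_H(z,A\chi)$, we obtain
$$\ell_\chi(x_0^*,z)=\frac{\lambda N}{2}\Big(\frac{d_H(z,A\chi)}{M}-\gamma\Big).$$
Lemma 12, with $\eta=\gamma$ and $d=\lfloor t/2\rfloor$, completes the proof. ∎

**Lemma 15.** *Let $h=2^w\ge4$, and let $N$ be a multiple of $wh$. There is a model $F$ on $\mathbb R^N$ with $N^22^{8N/h}$ terms such that, for $\lambda=1/(2h^{3/2})$,*
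$$\lambda\|v\|_1\ \le\ \log F(v)\ \le\ \lambda\|v\|_1+24wN/h^2+3.$$
*The lower bound holds for all $v$, and the upper bound for $\|v\|_2^2\le N$.*

*Proof. Step 1: one block.* Let $G$ be a $4$-wise uniform list of $h^4$ vectors in $\{\pm1\}^h$. One is obtained by evaluating all polynomials of degree at most three over $\mathbb F_h$ and keeping one bit of each value. For $g$ uniform in $G$, the variable $\langle g,y\rangle$ has second moment $\|y\|_2^2$ and fourth moment at most $3\|y\|_2^4$. Hölder's inequality gives
$$\mathbb E|\langle g,y\rangle|\ge\|y\|_2/\sqrt3\ge\beta\|y\|_1,\qquad\beta:=1/(2\sqrt h).$$
Let $P$ list the $h^5$ vectors $(\pm g,\dots,\pm g)\in\{\pm1\}^{wh}$ with $g\in G$. Optimizing the $w$ signs and averaging over $g$ gives $\max_{p\in P}\langle p,y\rangle\ge\beta\|y\|_1$ for all $y\in\mathbb R^{wh}$. Hence $\operatorname{conv}P\supseteq[-\beta,\beta]^{wh}$.

Let $\mathcal C^0$ be the polytope of probability vectors on $P$ whose mean lies in this cube, and put
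$$\phi(y)=\max_{c\in\mathcal C^0}\sum_pc_pe^{\langle p,y\rangle}.$$
Jensen's inequality gives $\phi(y)\ge e^{\beta\|y\|_1}$.

*Step 2: random signs.* Let $\Xi$ be a diagonal matrix of independent uniform signs. For $y\ne0$ put $Z=\max_p|\langle p,\Xi y\rangle|$ and $\kappa=24w\|y\|_2^2$. Each $p$ satisfies the subgaussian bound
$$\mathbb E\exp\big(\langle p,\Xi y\rangle^2/(4\|y\|_2^2)\big)\le\sqrt2.$$
Summing over $p$ gives $\mathbb Ee^{6wZ^2/\kappa}\le2^{6w}$. By Jensen's inequality $\mathbb Ee^{Z^2/\kappa}\le2$, and so $\mathbb EZ^{2j}\le j!\,\kappa^j$ for $j\ge1$. Therefore
$$2\,\mathbb E(\cosh Z-1)\le\sum_{j\ge1}\frac{2\,j!\,\kappa^j}{(2j)!}\le e^\kappa-1.$$
Since $e^t\le1+t+2(\cosh t-1)$ for all real $t$, we conclude that
$$\mathbb E\,\phi(\Xi y)\le\beta\|y\|_1+e^\kappa\le\exp\big(\beta\|y\|_1+24w\|y\|_2^2\big). \tag{10}$$

*Step 3: many blocks.* Split $\mathbb R^N$ into $N/(wh)$ blocks. For an $N\times N$ diagonal sign matrix $\Xi$, let $\Phi_\Xi(v)$ be the product of $\phi$ over the blocks of $\Xi v/h$. Then $\Phi_\Xi(v)\ge e^{\lambda\|v\|_1}$ for all $v$. On the ball $\|v\|_2^2\le N$, we have $\Phi_\Xi(v)\le e^{N/h}$ and, by (10),
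$$\mathbb E\,\Phi_\Xi(v)\le\exp\big(\lambda\|v\|_1+24wN/h^2\big).$$

Let $F$ be the average of $N^28^{N/h}$ independent copies of $\Phi_\Xi$. At a fixed point of the ball, Hoeffding's inequality shows that $F$ exceeds its mean by more than one with probability at most $e^{-2N^2}$. The ball has an $N^{-1/2}$-net with at most $(3N)^N$ points. So for some choice of the copies, $F$ is at most twice its mean throughout the net. Moving to the nearest net point changes each of $\log F(v)$ and $\lambda\|v\|_1$ by at most one. This proves the upper bound.

*Step 4: the coefficient set.* Expand each product over the words $I$ that choose one element of $P$ per block. Its coefficients range over the arrays with $\pi_\emptyset=1$ and $(\pi_{Ip})_p\in\pi_I\mathcal C^0$, with no symmetry imposed. Maximizing from the last block to the first recovers the product exactly. Hence $F$ has
$$k=N^2\,8^{N/h}\,h^{5N/(wh)}=N^22^{8N/h}$$
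terms. There are at most $2k/h^5$ proper prefixes over all copies, and each needs $h^5+2wh$ linear inequalities. The description therefore has size $O(k)$. ∎

*Proof of Theorem 2(b).* Put $K=\log k$. Let $h=2^w$ be the largest power of four with $\sqrt h\le\gamma K/(1152\,\delta)$. If $\delta\le cK$ for a small absolute constant $c$, then $h$ is large enough that $48w/\sqrt h\le\gamma/8$.

Since $w=O(\log K)$, for large $k$ we can choose a multiple $N$ of $160wh$ in $[Kh/24,\,Kh/12]$. The model of Lemma 15 then has at most $k$ terms, and we pad it with zero coefficients. Moreover
$$\gamma\lambda N\ge\frac{\gamma K}{48\sqrt h}\ge24\,\delta.$$
Both error terms in Lemma 15 are thus at most $\gamma\lambda N/8$, and $\delta\le\gamma\lambda N/4$. Lemma 14 with $q=2$ gives size at least $e^{c_4N}$, where $N=\Theta(K^3/\delta^2)$. ∎

### 4.4 The Exponent Depends on the Class

**Proposition 16.** *Let $2\le q<\infty$ be rational. For a proper class containing all $\ell_q$ balls, Theorem 1(a) can hold only with $\theta\ge q-1$.*

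*Proof.* Fix a large integer $b$, let $N$ be a large multiple of $160b$, and split $[N]$ into blocks $B$ of size $b$. Put
$$F(v)=\prod_B\frac1b\sum_{j\in B}e^{\tau|v_j|}.$$
This is a model with $k=(2b)^{N/b}$ terms: for each choice of one coordinate per block, the coefficients range over a scaled simplex of sign patterns. Condition (i) of Lemma 14 holds with $\lambda=\tau/b$, by Jensen's inequality.

For $t\ge0$ we have $e^t\le(1+t+t^2)e^{t^q}$. On the set in condition (ii), this gives
$$\log F(v)\le\lambda\|v\|_1+\tau^2N/b+(2\tau)^qN.$$
So (ii) holds for $\tau=c_qb^{-1/(q-1)}$ with $c_q>0$ small.

Let $\epsilon=\gamma\tau/(4\log 2b)$. By Lemma 14, the factor $k^\epsilon$ requires size at least $k^{c_4b/\log2b}$. For rational $q$ the ball has a second-order description of size $O_q(N)$, so $\sigma=O(k)$. Since $b=\epsilon^{-(q-1)+o(1)}$ as $b\to\infty$, the claim follows. ∎

## 5 Discussion

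We have classified minor-closed models of coupled uncertainty by the accuracy that polynomial-size CGPs can attain. The only obstruction to the factor $k^\epsilon$ is the presence of all simplices, and hence of all convex bodies, in the class. One hierarchy handles every other class, and for conic models its size is optimal up to a constant in the exponent. The hitting-time constraints of [CS, Section 4.3] also have the form (1). The upper bounds therefore apply to them, for compact sets of initial states, when the uncertain modes are coupled through a set from a proper class.

Several questions remain. The lower bound for ellipsoids uses uncertain coefficients, and we do not claim that the hierarchy is optimal when the coefficients are fixed. We have not determined the best $\theta$ for $\ell_q$ balls with $q>2$, or the optimal sizes for classes of bounded dimension. Our lower bounds concern formulations rather than arbitrary algorithms. Finally, the full hierarchy is practical only at low levels, and it would be useful to generate its terms adaptively.
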